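# MINIMAX RATES FOR SINGULAR ADDITIVE MODELS OF INFINITE RANK

Claude

*Autonomous unpublished manuscript*

*Abstract:* In a singular additive model, the regression of a random function $Y$ on a random function $X$ is additive in the singular components of their cross-covariance. We determine, up to logarithmic factors, the minimax prediction risk when there are infinitely many components, which may be dependent and unbounded. The curves are centered, sub-Gaussian and fully observed, and obey polynomial decay and spacing conditions with exponents in a specified range. If the $j$th additive function has $s$ derivatives and size $j^{-\beta}$, and the $j$th singular correlation has nominal order $j^{-\rho}$, $\rho\le\beta$, the rate is
$$n^{-2s/(2s+1)}+n^{-(2\beta-1)/(2\beta+\delta)},\qquad \delta=\max(0,1+\rho-\beta).$$
It is attained adaptively by an exhaustive search that re-estimates the singular functions from the nonlinear part of the regression. Knowing the singular functions replaces $\delta$ by $0$. For Gaussian predictors and $s\ge2$, plugging in the empirical singular functions replaces $\delta$ by $2\delta$, and no equally large set of directions computed from sample covariances improves this exponent. Polynomially many features chosen from the predictors alone give at best a logarithmic rate.

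*Key words and phrases:* Additive model, cross-covariance operator, functional data analysis, minimax rate, relative perturbation bound, supervised dimension reduction.

## 1. Introduction

Function to function regression aims to predict a trajectory $Y$ from a trajectory $X$, given an i.i.d. sample of such pairs. We take $X$ and $Y$ to be centered random elements of $L^2(\mathcal S)$ and $L^2(\mathcal T)$, for compact intervals $\mathcal S$ and $\mathcal T$. The target is $m(X)=E(Y|X)$, and errors are measured by
$$\|g-m\|_P^2=\int\|g(x)-m(x)\|^2\,dP_X(x).\tag{1.1}$$

The functional additive model (FAM) of Müller and Yao (2008) takes $m$ to be additive in the functional principal components (FPCs) of $X$, which are defined without reference to $Y$. Zhang and Wang (2016) and Park, Chen, Tao and Müller (2018) proposed using the singular components of the cross-covariance instead. In the resulting singular additive model (SAM) one proceeds in two steps, first estimating the singular functions and then fitting an additive model to the estimated components. Park et al. (2018) proved that, for a fixed finite number of dependent components restricted to a compact set, the first step has no first-order effect on smooth backfitting.

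With finitely many separated singular values, all singular functions are estimable at the root-$n$ rate. In infinite rank, the singular values accumulate at zero and their spacings fall below the sampling error. Since additivity is not preserved by rotations, errors in the singular functions then matter. This raises three questions. What does it cost to learn the singular functions? Is the two-step procedure the right way to learn them? How much is gained over dimension reduction that ignores the response?

We answer these questions under conditions (5.1) and (A1)–(A5) below. These require sub-Gaussian curves, polynomial decay of variances, additive functions and truncation errors, and regularly spaced singular values. Let $s$ be the smoothness and $j^{-\beta}$ the size of the $j$th additive function, and let $j^{-\rho}$ be the nominal correlation of the $j$th pair of singular components. Put
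$$r_n(t)=n^{-2s/(2s+1)}+n^{-(2\beta-1)/(2\beta+t)},\qquad \delta=\max(0,1+\rho-\beta).\tag{1.2}$$
Up to logarithmic factors in the upper bounds, the results are as follows.

1. The minimax risk is $r_n(\delta)$. It is $r_n(0)$ when the singular functions are known (Theorem 1).
2. For Gaussian $X$ and $s\ge2$, an additive spline in about $n^{1/(2\beta+2\delta)}$ empirical singular components has risk at most $r_n(2\delta)$. It is therefore optimal when $\delta=0$ (Theorem 2).
3. With this many components, no directions computed from sample means and covariances improve the exponent of $r_n(2\delta)$ (Theorems 1 and 3(i)).
4. Any method using polynomially many features built from the predictors alone has worst-case risk at least a power of $1/\log n$ (Theorem 3(ii)).

For example, let the component variances of both processes decay like $j^{-2}$, and take $s=2$, $\beta=3/2$ and $\rho=1$. The rate is $n^{-2/3}$ with known singular functions, $n^{-4/7}$ for the best estimator, and $n^{-1/2}$ for the two-step procedure.

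The exponent $\delta$ arises because two sources of information compete. Suppose the singular functions with index of order $J$ are rotated within groups of $w$ neighbors. Per squared angle, the cross-covariance carries information of order $nw^2J^{-2-2\rho}$ about the rotation, and the nonlinear part of the regression carries $nJ^{-2\beta}$. The two balance at $w=J^{\delta}$. Each singular function thus has about $J^\delta$ coordinates that are better learned from the nonlinear part. Balancing $J^{1+\delta}/n$ against the truncation error $J^{1-2\beta}$ gives the second term of $r_n(\delta)$.

Section 2 reviews earlier work and Section 3 introduces the model. The estimators are defined in Section 4 and the results are stated in Section 5, followed by a discussion in Section 6. All proofs are in the Supplementary Materials at the end of the paper.

## 2. Additive Models and Functional Regression

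Functional singular components were introduced by Yang, Müller and Stadtmüller (2011). The work closest to ours is Park et al. (2018), together with Han, Müller and Park (2018) and Jeon and Van Bever (2022). The last paper develops smooth backfitting for Hilbert space valued responses and estimated principal or singular components. These analyses concern finitely many components on compact sets.

Minimax rates are available for linear function to function regression (Crambes and Mas (2013); Imaizumi and Kato (2018)) and for additive models with observed covariates (Stone (1985); Ferrere, Gamboa and Loubes (2026)). Jiao and McKeague (2026) obtain nearly optimal polynomial rates for scalar responses and infinitely many scores in a fixed basis, and apply their bounds to additive models. In these problems there are no unknown additive directions to be learned. We know of no earlier minimax result for SAM in infinite rank.

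Several of our tools have a history. Normalizing a perturbation by the resolvent of the unperturbed operator is an idea developed for covariance operators by Mas and Ruymgaart (2015), Jirak and Wahl (2020) and Wahl (2019). We use it for spectral windows of all widths, with no gap required at their ends. Dependence between components is handled by a multiscale form of Maurey's sampling argument (Pisier (1981)). The fitting and selection steps follow Forster and Warmuth (2002) and Barron (1991). Estimating directions together with link functions is the principle of projection pursuit; see Chen, Hall and Müller (2011) for functional predictors. Theorem 3(ii) adapts to SAM the argument of Barron (1993) that fixed linear spaces approximate families of ridge functions poorly; see also Giordano, Ray and Schmidt-Hieber (2022).

## 3. Singular Components and the Model of Infinite Rank

Let $\mathcal C_{XX}$ and $\mathcal C_{YY}$ be the auto-covariance operators. We suppose that the cross-covariance operator $\mathcal C_{XY}v=E(\langle Y,v\rangle X)$, with adjoint $\mathcal C_{YX}$, has the decomposition
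$$\mathcal C_{XY}v=\sum_{j\ge1}\sigma_j\langle v,\psi_j\rangle\phi_j,\qquad \sigma_1>\sigma_2>\cdots>0,\tag{3.1}$$
where $\{\phi_j\}$ and $\{\psi_j\}$ are complete orthonormal systems. The singular components are $\zeta_j=\langle X,\phi_j\rangle$ and $\xi_j=\langle Y,\psi_j\rangle$, with nominal scales $\tau_j=j^{-\alpha}$ and $\upsilon_j=j^{-\gamma}$. The model is
$$m(X)=\sum_{j\ge1}f_j(z_j),\qquad z_j=\zeta_j/\tau_j,\qquad Ef_j(z_j)=0,\tag{3.2}$$
where $f_j:\mathbb R\to L^2(\mathcal T)$ and the series converges in mean square. Taking inner products with $\psi_k$ gives an additive model for each $\xi_k$. Thus (3.2) is the infinite rank form of the model of Park et al. (2018), with no remainder processes.

## 4. Estimation

For the estimators and their upper bounds we write the sample size as $3n$ and split the sample into three equal parts. This convention affects only constants. Let $\ell=\lceil\log n\rceil$, let $[y]$ be the projection of $y$ onto the ball of radius $\ell$ in $L^2(\mathcal T)$, and put $\bar Y=[Y]$.

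### 4.1. Estimation of singular functions and candidate directions

From the first part, compute the empirical operators $\hat{\mathcal C}_{XY}v=n^{-1}\sum_i\langle Y_i,v\rangle X_i$ and, analogously, $\hat{\mathcal C}_{XX}$. Let $(\hat\sigma_j,\hat\phi_j,\hat\psi_j)$ be the ordered singular system of $\hat{\mathcal C}_{XY}$. The dictionary $\mathbb D$ consists of $0$, the $\hat\phi_j$ with $\hat\sigma_j>0$, and the orthonormal eigenfunctions of $\hat{\mathcal C}_{XX}$ with positive eigenvalues. It has at most $2n+1$ elements.

A *term of size* $w\in\mathbb N$ is a pair $(u,w)$, where $u$ is a linear combination of at most $3w$ elements of $\mathbb D$, with coefficients in the grid $\{ke^{-\ell^2}:k\in\mathbb Z,\ |k|\le e^{2\ell^2}\}$. To this term we attach the space of functions $x\mapsto p(\langle x,u\rangle)$, where $p$ vanishes outside $[-\ell,\ell)$ and is a polynomial of degree less than $\ell$ on each of $w$ equal subintervals.

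A *model* $\nu$ is a nonempty set of terms whose total size $|\nu|$ is at most $n^2$. Let $V_\nu$ be the sum of the attached spaces, so that $\dim V_\nu\le\ell|\nu|$. For a space $V$ of real functions, $V^{\mathcal T}$ denotes the finite linear combinations of its elements with coefficients in $L^2(\mathcal T)$.

### 4.2. Estimation in the singular additive model

Let $(X_i,Y_i)$, $1\le i\le n$, now denote the second part, and put $X_{n+1}=x$. Given a hat matrix $H$ for these $n+1$ design points, define
$$\hat g(x)=\Big[(1-H_{n+1,n+1})\sum_{i=1}^nH_{n+1,i}\bar Y_i\Big].\tag{4.1}$$

*The adaptive estimator.* Let $\hat g_\nu$ be (4.1) with $H$ the least squares hat matrix of $V_\nu$. Set $\hat m=\hat g_{\hat\nu}$, where $\hat\nu$ minimizes
$$\sum_{i\in\text{third part}}\|\bar Y_i-\hat g_\nu(X_i)\|^2+32\ell^5|\nu|.\tag{4.2}$$
This selects the number of components, their directions and the amount of smoothing. It uses none of the parameters of the model.

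*The two-step estimator.* Put
$$M=\lfloor(n/\ell^2)^{1/(2\beta+2\delta)}\rfloor,\qquad N_j=(nj^{-2\beta})^{1/(2s+1)},$$
and consider the additive periodic spline kernel
$$\mathcal K(x,x')=\sum_{j=1}^M\frac{j^{-2\beta}}{N_j}\Big\{1+\sum_{k\ge1}k^{-2s}\cos\frac{\pi k\langle x-x',\hat\phi_j\rangle}{2\ell\tau_j}\Big\}.\tag{4.3}$$
Let $\tilde m$ be (4.1) with $H=\mathbf K(\mathbf K+I)^{-1}$, where $\mathbf K$ is the Gram matrix of $\mathcal K$. Apart from the leverage correction and the truncation, this is an additive smoothing spline in the first $M$ empirical singular components. It requires only standard linear algebra.

## 5. Theoretical Results

Fix an integer $s\ge1$ and exponents $\alpha,\beta,\gamma>1/2$ and $\rho$ with
$$\max(|\alpha-\gamma|,\ \beta-\gamma)\le\rho\le\beta.\tag{5.1}$$
Put $q=\alpha+\gamma+\rho$. For a constant $L\ge1$, let $\mathcal P$ be the class of laws of centered pairs $(X,Y)$ that satisfy (3.1), (3.2) and the following assumptions.

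(A1) $E\exp\langle X,u\rangle\le\exp(L\operatorname{var}\langle X,u\rangle)$ for all $u$, and likewise for $Y$.

(A2) $\operatorname{var}(\sum_jt_j\zeta_j)\le L\sum_j\tau_j^2t_j^2$ and $\operatorname{var}(\sum_jt_j\xi_j)\le L\sum_j\upsilon_j^2t_j^2$ for all square summable $(t_j)$.

(A3) $\sigma_j\le Lj^{-q}$ and $\sigma_j-\sigma_{j+1}\ge L^{-1}j^{-q-1}$ for all $j$.

(A4) Each $f_j$ is $s$ times continuously differentiable, with $\sup_z\|f_j^{(k)}(z)\|\le Lj^{-\beta}$ for $1\le k\le s$.

(A5) $E\|\sum_{j>J}f_j(z_j)\|^2\le LJ^{1-2\beta}$ for all $J\ge1$.

Assumption (A2) bounds the covariance matrices of the standardized components from above. No independence, density or lower eigenvalue bound is assumed. Assumption (A3) is the analogue of the spacing condition of Hall and Horowitz (2007), and implies $\sigma_j\asymp j^{-q}$. When the variances have their nominal orders, $\operatorname{corr}(\zeta_j,\xi_j)\asymp j^{-\rho}$.

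Assumption (A5) follows from (A2) and (A4), with a larger constant, if the $\zeta_j$ are independent or if $X$ is Gaussian. In the Gaussian case one applies, to each coordinate of the sum, the Poincaré inequality
$$\operatorname{var}F(Z)\le E\{\nabla F(Z)^\top\Sigma\,\nabla F(Z)\},\qquad Z\sim N(0,\Sigma).\tag{5.2}$$

The lower bounds on $\rho$ in (5.1) say that the nominal slopes $\sigma_j/\tau_j^2$ and $\sigma_j/\upsilon_j^2$ are bounded, and that the linear effect $\sigma_j/\tau_j$ is $O(j^{-\beta})$. The upper bound is equivalent to $\delta\le1$.

For an example, let $(z_j)$ be Gaussian with covariance matrix $R=(2^{-|j-k|})$, whose inverse is tridiagonal. Let $h(z)=e^{-1/2}-\cos z$, let $\varepsilon_k$ be independent standard normal variables, and put
$$Y=\sum_k k^{-\gamma-\rho}(R^{-1}z)_k\psi_k+\sum_jj^{-\beta}h(z_j)\psi_1+\sum_k\upsilon_k\varepsilon_k\psi_k.$$
This law belongs to $\mathcal P$ for large $L$. Its predictor components are dependent, and no $\phi_j$ is an eigenfunction of $\mathcal C_{XX}$.

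Let $\mathcal P_G$ be the subclass of $\mathcal P$ with Gaussian $X$. All statements below hold for sufficiently large $n$. This threshold and the constants $c,C>0$ depend only on $L$ and the fixed exponents. Lower bounds require $L\ge L_0$, where $L_0$ depends only on $(s,\alpha,\beta,\gamma,\rho)$.

### 5.1. Localization of the singular functions

Put $a_j=\ell j^{2+2\rho}/n$.

**Proposition 1.** *Assume (5.1) and (A1)–(A3). With probability at least $1-1/n$, for all integers $j\le n^{1/(2\beta)}$ and $1\le w\le n$ there is a linear combination $u_{jw}$ of at most $3w$ elements of $\mathbb D$, with coefficients in $[-2,2]$, such that*
$$\|\mathcal C_{XX}^{1/2}(\phi_j-u_{jw})\|^2\le C\tau_j^2a_j/w.\tag{5.3}$$

The bound remains informative when $a_j\to\infty$, where it no longer gives consistency of $\hat\phi_j$. This range is needed when $\delta>0$. The optimal rate uses $J\asymp n^{1/(2\beta+\delta)}$ components, and then $a_J\asymp\ell J^\delta$.

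### 5.2. Optimal rates in the singular additive model

**Theorem 1.** *Assume (5.1).*

(i) *The adaptive estimator satisfies*
$$\sup_{\mathcal P}E\|\hat m-m\|_P^2\le C\ell^{2s+5}r_n(\delta).$$

(ii) *If $L\ge L_0$, every estimator $\check m$ satisfies*
$$\sup_{\mathcal P_G}E\|\check m-m\|_P^2\ge c\,r_n(\delta).$$

(iii) *On the subclasses in which $\{\phi_j\}$ and $\{\psi_j\}$ are two given bases, (i) and (ii) hold with $r_n(0)$ in place of $r_n(\delta)$, if $\mathbb D$ is replaced by $\{0,\phi_1,\ldots,\phi_n\}$.*

Unknown singular functions therefore cost a power of $n$ exactly when
$$\delta>0\quad\text{and}\quad2\beta-1<2s(1+\delta).\tag{5.4}$$
Within (5.1), the rate depends on the three covariance operators only through $\rho$.

### 5.3. Two-step and unsupervised procedures

**Theorem 2.** *Assume (5.1) and $s\ge2$. The two-step estimator satisfies*
$$\sup_{\mathcal P_G}E\|\tilde m-m\|_P^2\le C\ell^{2s+1}r_n(2\delta).$$

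The next result bounds approximation errors. It therefore applies however the additive functions or coefficients are subsequently estimated.

**Theorem 3.** *Assume (5.1) and $L\ge L_0$, and consider a sample of size $n$.*

(i) *Let $\delta>0$ and $1/(2\beta+2\delta)<\mu<(1+\delta)/(2\beta+\delta)$. Let $\hat u_1,\ldots,\hat u_D\in L^2(\mathcal S)$, $D\le n^\mu$, be measurable functions of the sample means and the sample auto- and cross-covariance operators. Then*
$$\sup_{\mathcal P_G}E\inf_{g_1,\ldots,g_D}\Big\|m-\sum_{k=1}^Dg_k(\langle\cdot,\hat u_k\rangle)\Big\|_P^2\ge c\,n^{-(1+\mu)(2\beta-1)/(2\beta+2\delta+1)},\tag{5.5}$$
*where the infimum is over $L^2(\mathcal T)$-valued $g_k$ for which each summand is square integrable.*

(ii) *Fix $\kappa>0$. Let $\hat V$ be a linear space of real functions on $L^2(\mathcal S)$, of dimension at most $n^\kappa$, chosen measurably from $X_1,\ldots,X_n$. Then*
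$$\sup_{\mathcal P_G}E\inf_{g\in\hat V^{\mathcal T}}\|m-g\|_P^2\ge c(\log n)^{-2s(1+3\alpha+\beta+\gamma)}.$$

Part (i) covers singular functions, partial least squares directions and regularized canonical directions. As $\mu$ decreases to its lower limit, the exponent in (5.5) tends to that of the second term of $r_n(2\delta)$. Together with Theorem 1(ii), this shows that the exponent in Theorem 2 is the best possible for additive fits in $M$ such directions.

Under (5.4), the bound (5.5) exceeds the minimax risk by a power of $n$ for every permitted $\mu$. This includes $\mu=1/(2\beta)$, which corresponds to the number of components used when the singular functions are known.

Part (ii) covers all estimators $\sum_iW_i(x)Y_i$ whose weights depend only on the predictors, such as kernel estimators and linear smoothers in the FPCs. It still applies when the responses are used to choose among polynomially many tuning parameters.

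## 6. Discussion

The results support the main motivation for SAM. On the class considered, using the responses for dimension reduction turns a logarithmic worst-case rate into a polynomial one. For Gaussian predictors with $s\ge2$ and $\rho\le\beta-1$, the two-step procedure already attains the rate for known singular functions, up to logarithms. Under (5.4), the empirical singular functions are better used to narrow a search, which is then completed by the additive fit itself.

Several limitations remain. The upper and lower bounds differ by logarithmic factors. The estimator $\hat m$ is defined by an exhaustive search, and we do not know whether $r_n(\delta)$ can be attained in polynomial time under (5.4). We have not determined the rate outside (5.1). Finally, the curves are assumed to be centered and fully observed, without remainder processes.

## Supplementary Materials

### A.1. Proof of Proposition 1

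Theorem 9 of Koltchinskii and Lounici (2017) gives the following. Let $Z$ be a centered Hilbert space valued variable with covariance $\Sigma$, whose linear functionals have sub-Gaussian norms bounded by a constant times their standard deviations. Put $r=\operatorname{tr}\Sigma/\|\Sigma\|$. Then, for $t\ge1$, the empirical covariance satisfies
$$\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\big\{\sqrt{(r+t)/n}+(r+t)/n\big\}$$
with probability at least $1-e^{-t}$.

**Lemma 1.** *Suppose that $E\exp\langle Z,u\rangle\le\exp\langle u,\Gamma u\rangle$ for all $u$, where $\Gamma\succeq0$, $\|\Gamma\|\le K$, $\operatorname{tr}\Gamma\le Kd$ and $1\le d\le n$. Then $\|\hat\Sigma-\Sigma\|\le C_0K\sqrt{d/n}$ with probability at least $1-3e^{-d}$, where $C_0$ is absolute.*

*Proof.* Take $G\sim N(0,\Gamma)$ independent of $Z$. The variables $Z+G$, $Z-G$ and $G$ have covariances between $\Gamma$ and $3\Gamma$, and satisfy the hypothesis of the cited theorem with an absolute constant. Apply it to each with $t=d$, and use
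$$Z^{\otimes2}=\tfrac12(Z+G)^{\otimes2}+\tfrac12(Z-G)^{\otimes2}-G^{\otimes2}.\qquad\square$$

**Lemma 2.** *Let $\mathcal A$ and $\hat{\mathcal A}=\mathcal A+\mathcal E$ be compact and self-adjoint. Let $\mathcal Av=\sigma v$, $\|v\|=1$ and $0<\eta\le\sigma/30$. Put $\mathcal W=|\mathcal A-\sigma|+\eta$, and suppose that*
$$\theta=\|\mathcal W^{-1/2}\mathcal E\mathcal W^{-1/2}\|\le1/4.$$
*Let $\hat\Pi$ be the spectral projection of $\hat{\mathcal A}$ for $[\sigma-\eta,\sigma+\eta]$, and let $d$ be the number of eigenvalues of $\mathcal A$ in $[\sigma-15\eta,\sigma+15\eta]$, with multiplicity. Then:*

(a) $\operatorname{rank}\hat\Pi\le d$;

(b) $\|\mathcal W^{1/2}(v-\hat\Pi v)\|\le15\,\theta\sqrt\eta$;

(c) *if $d=1$ and $\sigma$ is the $j$th largest eigenvalue of $\mathcal A$, then $\hat\Pi$ projects onto the $j$th eigenvector of $\hat{\mathcal A}$.*

*Proof.* Complexify, and put $z=\sigma+i\eta$ and $\mathcal G=(\hat{\mathcal A}-z)^{-1}$. For real $x$ we have $|x-\sigma|+\eta\le\sqrt2|x-z|$. Hence $\mathcal W^{-1/2}(\mathcal A-z)\mathcal W^{-1/2}$ has an inverse of norm at most $\sqrt2$. A Neumann series and $\mathcal W\succeq\eta$ give
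$$\|\mathcal W^{1/2}\mathcal G\mathcal W^{1/2}\|\le\sqrt8,\qquad\max\big(\|\mathcal W^{1/2}\mathcal G\|,\|\mathcal G\mathcal W^{1/2}\|\big)\le\sqrt{8/\eta}.\tag{A.1}$$

(a) A unit vector $y$ in the range of $\hat\Pi$ has $\|(\hat{\mathcal A}-z)y\|\le\sqrt2\eta$. By (A.1), $\langle y,\mathcal Wy\rangle\le16\eta$. If the rank exceeded $d$, some such $y$ would be orthogonal to the $d$ eigenvectors counted, which would force $\langle y,\mathcal Wy\rangle>16\eta$.

(b) Since $(\hat{\mathcal A}-\sigma)v=\mathcal Ev$, we have $v-\hat\Pi v=F(\hat{\mathcal A})\mathcal Ev$, where $F(x)=(x-\sigma)^{-1}$ for $|x-\sigma|>\eta$ and $F(x)=0$ otherwise. Write
$$F(x)=(x-z)^{-1}+\eta(x-z)^{-2}F_1(x).$$
Here $F_1(x)=-i(x-z)/(x-\sigma)$ for $|x-\sigma|>\eta$, and $F_1(x)=-(x-z)/\eta$ otherwise. Thus $|F_1|\le\sqrt2$, and (A.1) gives
$$\|\mathcal W^{1/2}F(\hat{\mathcal A})\mathcal W^{1/2}\|\le\sqrt8+8\sqrt2<15.$$
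Finally, $\mathcal Wv=\eta v$ implies $\|\mathcal W^{-1/2}\mathcal Ev\|\le\theta\sqrt\eta$.

(c) If $d=1$, every $x$ in the spectrum of $\mathcal A$ satisfies $|x-\sigma|+\eta\le2|x-(\sigma\pm\eta)|$. The Neumann series argument shows that $\mathcal A+t\mathcal E-(\sigma\pm\eta)$ is invertible for $0\le t\le1$. By continuity in $t$, the $j$th eigenvalue stays in $(\sigma-\eta,\sigma+\eta)$. Now use (a). $\square$

*Proof of Proposition 1.* Summing the gaps in (A3) gives $|\sigma_k-\sigma_j|\ge(Lq)^{-1}|k^{-q}-j^{-q}|$. Hence, for some $c_0>0$, we have $\sigma_j\ge c_0j^{-q}$ and
$$|\sigma_k-\sigma_j|\ge c_0\begin{cases}k^{-q},&k<j/2,\\ j^{-q-1}|k-j|,&j/2\le k\le2j,\\ j^{-q},&k>2j.\end{cases}\tag{A.2}$$

On $L^2(\mathcal S)\oplus L^2(\mathcal T)$ define $\mathcal A(u,v)=(\mathcal C_{XY}v,\mathcal C_{YX}u)$, and let $\hat{\mathcal A}$ be its empirical version. The eigenvalues of $\mathcal A$ are $\pm\sigma_k$, with eigenvectors $(\phi_k,\pm\psi_k)/\sqrt2$. Put $v_j=(\phi_j,\psi_j)/\sqrt2$.

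*Step 1: $w\le j$.* Take $\sigma=\sigma_j$ and $\eta=c_0wj^{-q-1}/30$ in Lemma 2. By (A.2), only indices with $|k-j|\le w/2$ are counted in $d$. Thus $d\le2w$, and $d=1$ when $w=1$.

Put $\omega_k=|\sigma_k-\sigma_j|+\eta$. Let $\mathcal W_0$ multiply both $(\phi_k,0)$ and $(0,\psi_k)$ by $\omega_k$. It commutes with $\mathcal W$, and $\mathcal W_0\preceq\mathcal W$.

Since $q\ge2\alpha$ by (5.1), in the three ranges of (A.2) the ratio $\tau_k^2/\omega_k$ is at most a constant times
$$\tau_j^2j^q,\qquad\frac{\tau_j^2j^{q+1}}{|k-j|+w},\qquad\tau_k^2j^q,\tag{A.3}$$
respectively. As $2\alpha>1$, it follows that
$$\sup_k\frac{\tau_k^2}{\omega_k}\le\frac{C\tau_j^2}{\eta},\qquad\sum_k\frac{\tau_k^2}{\omega_k}\le\frac{C\tau_j^2}{\eta}\,w\ell.\tag{A.4}$$
The same bounds hold with $\upsilon$ in place of $\tau$, because $q\ge2\gamma>1$.

By (A1), (A2), (A.4) and the Cauchy–Schwarz inequality, Lemma 1 applies to
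$$Z=\sqrt\eta\,\mathcal W_0^{-1/2}(X/\tau_j,\ Y/\upsilon_j),$$
with $K=C$ and dimension parameter $4w\ell\le n$. Taking the off-diagonal block of the covariance, we obtain
$$\theta^2\le\|\mathcal W_0^{-1/2}\mathcal E\mathcal W_0^{-1/2}\|^2\le C\frac{\tau_j^2\upsilon_j^2}{\eta^2}\,\frac{w\ell}{n}\le\frac{C_1a_j}{w}.$$
This holds for all pairs $w\le j\le n^{1/(2\beta)}$ outside an event of probability at most $3n^{-2}$.

Suppose first that $C_1a_j/w\le1/16$. Let $u_{jw}$ be $\sqrt2$ times the first coordinate of $\hat\Pi v_j$. By Lemma 2, it is a combination of at most $2w$ of the $\hat\phi_k$, with coefficients in $[-1,1]$, and
$$\sum_k\omega_k\langle\phi_j-u_{jw},\phi_k\rangle^2\le C\eta a_j/w.\tag{A.5}$$
Using $\omega_k\ge\eta$, (A2) and (A.4), we conclude that
$$\|\phi_j-u_{jw}\|^2+\tau_j^{-2}\|\mathcal C_{XX}^{1/2}(\phi_j-u_{jw})\|^2\le Ca_j/w.\tag{A.6}$$
If $C_1a_j/w>1/16$, then (A.6) holds with $u_{jw}=0$.

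*Step 2: $j<w\le n$.* By (A2), the eigenvalues of $\mathcal C_{XX}$ satisfy $\lambda_k\le Lk^{-2\alpha}$. Fix $\epsilon\in(0,1)$ with $C_0L\sqrt\epsilon\le1/2$. Put $\lambda=C_2n^{-2\alpha}$, with $C_2$ so large that $\sum_k\lambda_k/(\lambda_k+\lambda)\le\epsilon n$. Lemma 1, applied to $(\mathcal C_{XX}+\lambda)^{-1/2}X$, gives
$$\tfrac12(\mathcal C_{XX}+\lambda)\preceq\hat{\mathcal C}_{XX}+\lambda\preceq\tfrac32(\mathcal C_{XX}+\lambda)$$
with probability at least $1-3e^{-\epsilon n}$.

Let $\hat Q_w$ project onto the leading $w$ eigenfunctions of $\hat{\mathcal C}_{XX}$, or onto its range if the rank is smaller. With $\hat\lambda_k$ the empirical eigenvalues, for every $y$,
$$\|\mathcal C_{XX}^{1/2}(I-\hat Q_w)y\|^2\le2(\hat\lambda_{w+1}+\lambda)\|y\|^2\le3(\lambda_{w+1}+\lambda)\|y\|^2\le Cw^{-2\alpha}\|y\|^2.$$
Set $u_{jw}=u_{jj}+\hat Q_w(\phi_j-u_{jj})$. It uses at most $3w$ elements of $\mathbb D$, with coefficients in $[-2,2]$. By (A.6), the left side of (5.3) is at most $Cw^{-2\alpha}a_j/j$. This is at most $C\tau_j^2a_j/w$, since $2\alpha>1$. $\square$

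### A.2. Proof of the upper bounds in Theorem 1

Let $\bar m(X)=E(\bar Y|X)$. By (A1) and (A2), the sub-exponential norm of $\|Y\|^2=\sum_k\xi_k^2$ is at most $C\sum_k\upsilon_k^2$. Hence
$$\|\bar m-m\|_P^2\le Ce^{-c\ell^2}\le1/n.\tag{A.7}$$
The next two lemmas are Hilbert space versions of the arguments of Forster and Warmuth (2002) and Barron (1991). Expectations in them are conditional on the first part of the sample.

**Lemma 3.** *Let $H$ be the hat matrix of least squares over $V^{\mathcal T}$, with $\operatorname{pen}(g)=0$, or of kernel ridge regression, with $\operatorname{pen}(g)$ the squared kernel norm of $g$. For every $g$ in the corresponding space, (4.1) satisfies*
$$E\|\hat g-\bar m\|_P^2\le\|g-\bar m\|_P^2+\frac{\operatorname{pen}(g)+4\ell^2E\operatorname{tr}H}{n+1}.$$

*Proof.* Take $n+1$ i.i.d. pairs. Let $\hat y_i=\sum_kH_{ik}\bar Y_k$ and $h_i=H_{ii}\in[0,1]$. Before truncation, the prediction of $\bar Y_i$ from the other pairs is $p_i=(1-h_i)(\hat y_i-h_i\bar Y_i)$. Thus
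$$\bar Y_i-p_i=(1-h_i)(\bar Y_i-\hat y_i)+h_i(2-h_i)\bar Y_i.$$
By convexity, $\|\bar Y_i-[p_i]\|^2\le\|\bar Y_i-p_i\|^2\le\|\bar Y_i-\hat y_i\|^2+4h_i\ell^2$. Moreover,
$$\sum_i\|\bar Y_i-\hat y_i\|^2\le\sum_i\|\bar Y_i-g(X_i)\|^2+\operatorname{pen}(g).$$
Average over $i$, use exchangeability, and subtract $E\|\bar Y-\bar m(X)\|^2$. $\square$

**Lemma 4.** *The adaptive estimator satisfies*
$$E\|\hat m-m\|_P^2\le C\min_\nu\Big\{\inf_{g\in V_\nu^{\mathcal T}}\|g-m\|_P^2+\frac{\ell^5|\nu|}{n}\Big\}.$$

*Proof.* There are at most $e^{7w\ell^2}$ terms of size $w$. Therefore
$$\sum_\nu e^{-\ell^3|\nu|}\le\exp\Big(\sum_{w\ge1}e^{7w\ell^2-w\ell^3}\Big)-1\le1.$$
Condition also on the second part. Put $d_\nu=\|\hat g_\nu-\bar m\|_P^2$ and
$$T_\nu=\|\bar Y-\hat g_\nu(X)\|^2-\|\bar Y-\bar m(X)\|^2.$$
Then $ET_\nu=d_\nu$, $|T_\nu|\le4\ell^2$ and $ET_\nu^2\le16\ell^2d_\nu$. With $t=1/(32\ell^2)$, the inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ gives $Ee^{-tT_\nu}\le e^{-td_\nu/2}$.

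If $\bar T_\nu$ denotes the average over the third part, it follows that
$$E\sum_\nu\exp\{nt(d_\nu/2-\bar T_\nu)-\ell^3|\nu|\}\le1.$$
Keep only the term $\hat\nu$, and apply Jensen's inequality and (4.2):
$$\tfrac12Ed_{\hat\nu}\le E\big(\bar T_{\hat\nu}+32\ell^5|\hat\nu|/n\big)\le\min_\nu\big(d_\nu+32\ell^5|\nu|/n\big).$$
Conclude with Lemma 3, $\operatorname{tr}H\le\ell|\nu|$ and (A.7). $\square$

*Proof of Theorem 1(i).* The loss is at most $C\ell^2$, so the exceptional event in Proposition 1 contributes at most $C\ell^2/n$. We work on its complement. Let $J=\lfloor n^{1/(2\beta+\delta)}\rfloor$ and $R=\lfloor\log_2n\rfloor$.

*Step 1: a single component.* Let $j\le J$ and $w=2^r$, $0\le r\le R$. If $a_j/w>1$, replace $u_{jw}$ by $0$; then (5.3) remains true. Round the coefficients of $u_{jw}/\tau_j$ to the grid, which changes this vector by at most $3ne^{-\ell^2}$. For the resulting direction $u$, the variable $\tilde z=\langle X,u\rangle$ satisfies
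$$E(\tilde z-z_j)^2\le Ca_j/w,\qquad E\tilde z^2\le C.$$

Approximate $f_j$ on $[-\ell,\ell)$ by its Taylor polynomials of degree $s-1$ on the $w$ subintervals. The error there is at most $Lj^{-\beta}(2\ell/w)^s$. By (3.2), (A2) and (A4), $\|f_j(z)\|\le Cj^{-\beta}(1+|z|)$. By (A1), the event $|\tilde z|\ge\ell$ thus contributes at most $Cj^{-2\beta}e^{-c\ell^2}$ to the squared error.

We obtain a function $g_{jr}$, belonging to a term of size $2^r$, with
$$\|g_{jr}-f_j(z_j)\|_P\le C\ell^s\epsilon_{jr},\qquad\epsilon_{jr}=j^{-\beta}2^{-rs}+j^\delta(n2^r)^{-1/2}.\tag{A.8}$$
Here we used $j^{-\beta}\sqrt{a_j}\le j^\delta\sqrt{\ell/n}$.

*Step 2: the sum.* Because the components are dependent, the errors in (A.8) need not be orthogonal. We obtain orthogonality by randomization. Let $b_{jr}$ be independent Bernoulli variables with means
$$\pi_{jr}=\min\{1,\ \epsilon_{jr}(n/2^r)^{1/2}\},$$
and put
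$$g=\sum_{j\le J}\Big\{g_{j0}+\sum_{r=1}^R\frac{b_{jr}}{\pi_{jr}}(g_{jr}-g_{j,r-1})\Big\},\qquad T=\sum_{j\le J}\sum_{r=1}^R\frac{\pi_{jr}2^r}{n}.$$
Let $\nu$ collect the terms that occur in $g$. Then $|\nu|\le2nJ\le n^2$. Writing $E_b$ for expectation over the $b_{jr}$, we have $E_b|\nu|\le J+2nT$ and $E_bg=\sum_{j\le J}g_{jR}$.

When $\pi_{jr}<1$, we have $\epsilon_{jr}^2/\pi_{jr}=\pi_{jr}2^r/n$. Hence
$$E_b\|g-E_bg\|_P^2=\sum_{j,r}(\pi_{jr}^{-1}-1)\|g_{jr}-g_{j,r-1}\|_P^2\le C\ell^{2s}T.$$
Also $\sum_{j\le J}\epsilon_{jR}\le CJ^{1+\delta}/n\le Cr_n(\delta)$. With (A5), this gives $\|E_bg-m\|_P^2\le C\ell^{2s}r_n(\delta)$.

*Step 3: the size of $T$.* Distinguishing $2^r\le N_j$ from $2^r>N_j$, we find
$$\frac{\pi_{jr}2^r}{n}\le\min\Big\{\frac{2^r}n,\ \frac{j^{-\beta}2^{-r(s-1/2)}}{\sqrt n}\Big\}+\frac{j^\delta}n\le\frac{N_j+j^\delta}{n}.$$
The function $j\mapsto jN_j$ is monotone. It equals $n^{1/(2s+1)}$ at $j=1$ and $n^{1/(2\beta)}$ at $j=n^{1/(2\beta)}$. Therefore
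$$n^{-1}\sum_{j\le n^{1/(2\beta)}}N_j\le C\ell\,r_n(0),\tag{A.9}$$
and $T\le C\ell^2r_n(\delta)$.

Some realization of the $b_{jr}$ consequently satisfies
$$\|g-m\|_P^2+\ell^5|\nu|/n\le C\ell^{2s+5}r_n(\delta).$$
Lemma 4 completes the proof. $\square$

For the upper bound in (iii), take $u_{jw}=\phi_j$ for all $w$. Then (A.8) holds with $0$ in place of $\delta$, and Steps 2 and 3 apply with $J=\lfloor n^{1/(2\beta)}\rfloor$.

### A.3. Proof of Theorem 2

As before, it suffices to work on the event constructed in Section A.1. Since $2\beta+2\delta\ge2+2\rho$, we have $a_j\le1/\ell$ for $j\le M$. Lemma 2(c) and (A.6) then give $u_{j1}=c_j\hat\phi_j$, with $1/2\le|c_j|\le1$. Put
$$\hat z_j=\langle X,\hat\phi_j\rangle/\tau_j,\qquad\tilde z_j=c_j\hat z_j.$$
Both variables have bounded variance.

*Step 1: joint control of the estimated directions.* Write $\eta_j$ and $\omega_{jk}$ for the quantities of Section A.1 with $w=1$. Define
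$$B_{jk}=\frac{\tau_k\langle\phi_j-u_{j1},\phi_k\rangle}{\tau_j\sqrt{a_j}},\qquad j\le M,\ k\ge1.$$
By (A.5) and the Cauchy–Schwarz inequality,
$$\sum_{j\le M}\Big(\sum_kB_{jk}y_k\Big)^2\le C\sum_ky_k^2\sum_{j\le M}\frac{\eta_j\tau_k^2}{\tau_j^2\omega_{jk}}.$$
By (A.3), the last fraction is at most $C/(1+|k-j|)$ for $j/2\le k\le2j$, and at most $C/j$ otherwise. Thus $\|B\|^2\le C\ell$. Applying this bound to the adjoint of $B$ and using (A2), we obtain
$$\operatorname{var}\sum_{j\le M}t_j(z_j-\tilde z_j)\le C\ell\sum_{j\le M}a_jt_j^2.$$
Consequently, for all real $t_j$ and $\tilde t_j$,
$$\operatorname{var}\sum_{j\le M}(t_jz_j-\tilde t_j\tilde z_j)\le2L\sum_{j\le M}(t_j-\tilde t_j)^2+C\ell\sum_{j\le M}a_j\tilde t_j^2.\tag{A.10}$$

Let $\tilde f_j(t)=f_j(c_jt)-Ef_j(\tilde z_j)$. Apply (5.2) to each coordinate of $\sum_j\{f_j(z_j)-f_j(\tilde z_j)\}$, bound the quadratic form by (A.10), and sum over the coordinates. Since $s\ge2$,
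$$\begin{aligned}\Big\|\sum_{j\le M}\{f_j(z_j)-\tilde f_j(\hat z_j)\}\Big\|_P^2&\le C\sum_{j\le M}\big\{E\|f_j'(z_j)-f_j'(\tilde z_j)\|^2+\ell a_jj^{-2\beta}\big\}\\&\le C\ell\sum_{j\le M}a_jj^{-2\beta}\le C\ell^2M^{1+2\delta}/n.\end{aligned}$$
Together with (A5), this yields
$$\Big\|m-\sum_{j\le M}\tilde f_j(\hat z_j)\Big\|_P^2\le C\ell^2r_n(2\delta).\tag{A.11}$$

*Step 2: smoothing.* Let $\chi$ be a fixed smooth function, equal to one on $[-1,1]$ and supported in $(-2,2)$. Extend $\chi(t/\ell)\tilde f_j(t)$ with period $4\ell$, evaluate it at $\hat z_j$, and sum over $j\le M$. Call the result $g$. Gaussian tail bounds show that $\|g-\sum_j\tilde f_j(\hat z_j)\|_P^2\le1/n$.

The derivatives of $t\mapsto\chi(t)\tilde f_j(\ell t)$ of orders $0,\ldots,s$ are bounded by $C\ell^sj^{-\beta}$. Parseval's identity and (4.3) give
$$\operatorname{pen}(g)\le C\ell^{2s}\sum_{j\le M}N_j.$$

Split $\mathbf K=\mathbf K'+\mathbf K''$, where $\mathbf K'$ contains the constants and the frequencies $k\le N_j$. As $N_j\ge1$,
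$$\operatorname{rank}\mathbf K'\le3\sum_jN_j,\qquad\operatorname{tr}\mathbf K''\le Cn\sum_jj^{-2\beta}N_j^{-2s}=C\sum_jN_j.$$
Weyl's inequalities give $\operatorname{tr}H\le\operatorname{rank}\mathbf K'+\operatorname{tr}\mathbf K''$. The theorem follows from Lemma 3, (A.7), (A.9) and (A.11). $\square$

### A.4. Proof of the lower bounds in Theorem 1

We use two standard facts (Tsybakov (2009)).

- *Varshamov–Gilbert bound.* For $N\ge8$, the set $\{0,1\}^N$ contains at least $2^{N/8}$ points at mutual Hamming distance at least $N/8$.
- *Fano's inequality.* Consider $Q\ge16$ laws with a common $P_X$, whose regression functions have mutual squared distances at least $\Delta$. If the laws of the sample all have Kullback–Leibler divergence at most $(\log Q)/4$ from one reference law, then the minimax risk is at least $\Delta/8$.

*A family of laws.* Fix orthonormal bases $\{e_k\}$ of $L^2(\mathcal S)$ and $\{e_k'\}$ of $L^2(\mathcal T)$. For $J\ge1$, let $\mathcal J=\{J+1,\ldots,2J\}$. Put $(\bar\tau_k,\bar\upsilon_k)=(\tau_J,\upsilon_J)$ for $k\in\mathcal J$, and $(\bar\tau_k,\bar\upsilon_k)=(\tau_k,\upsilon_k)$ otherwise. With independent standard normal $Z_k$ and $\varepsilon_k$, let
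$$X=\sum_k\bar\tau_kZ_ke_k,\qquad\varepsilon=\sum_k\bar\upsilon_k\varepsilon_ke_k',\qquad\sigma_k=k^{-q}.\tag{A.12}$$

Let $U$ be an orthogonal transformation of the coordinates in $\mathcal J$, and put $\phi_k=Ue_k$ and $\psi_k=Ue_k'$. The variables $Z_k^U=\langle X,\phi_k\rangle/\bar\tau_k$ are again independent standard normal. Define
$$Y=\sum_k\frac{\sigma_k}{\bar\tau_k}Z_k^U\psi_k+Ge_1'+\varepsilon,\qquad G=\sum_kh_k(Z_k^U).\tag{A.13}$$
The $h_k$ are even, have mean zero under $N(0,1)$, and have derivatives of orders $1,\ldots,s$ bounded by $Ck^{-\beta}$. Only finitely many of them are nonzero.

These laws lie in $\mathcal P_G$ for $L\ge L_0$, uniformly in $J$ and $U$. Indeed, evenness makes $G$ uncorrelated with $X$, so (3.1) and (A3) hold. Since $\sigma_k/\tau_k=k^{-\gamma-\rho}\le k^{-\beta}$, (A4) and (A5) hold. The conditions on $X$ are immediate.

It remains to check (A1) and (A2) for $Y$. As $\rho\ge0$ and $\psi_1=e_1'$, the variable $\langle Y,v\rangle$ is a Lipschitz function of $(Z_k,\varepsilon_k)_k$, with squared constant at most $C\sum_k\upsilon_k^2\langle v,\psi_k\rangle^2$. The noise makes its variance at least $c\sum_k\upsilon_k^2\langle v,\psi_k\rangle^2$. Gaussian concentration gives both conditions.

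For two regression functions in this setting, the divergence between the laws of the sample is
$$\frac n2\sum_k\bar\upsilon_k^{-2}E\langle m(X)-m'(X),e_k'\rangle^2.\tag{A.14}$$

*Known singular functions.* Take $U=I$. First let $\chi\ne0$ be a fixed smooth function supported in $(0,1)$. For $\vartheta\in\{0,1\}^N$, let $h_1$ be the centered version of
$$N^{-s}\sum_{i=1}^N\vartheta_i\,\chi\{N(|z|-1)-i+1\},$$
and let the other $h_k$ vanish. Before centering, these functions are supported on a set of normal probability less than $1/2$. Centering therefore reduces squared distances by at most one half.

On a Varshamov–Gilbert set, squared distances are at least $cN^{-2s}$ and divergences from $\vartheta=0$ are at most $CnN^{-2s}$. Taking $N$ to be a large multiple of $n^{1/(2s+1)}$ gives the bound $cn^{-2s/(2s+1)}$.

Next take $h_k=\vartheta_kJ^{-\beta}h$ for $k\in\mathcal J$, with $h(z)=e^{-1/2}-\cos z$, and $h_k=0$ otherwise. Squared distances are at least $cJ^{1-2\beta}$ and divergences are at most $CnJ^{1-2\beta}$. Taking $J$ to be a large multiple of $n^{1/(2\beta)}$ gives $cn^{-(2\beta-1)/(2\beta)}$. This proves the lower bound in (iii), and also (ii) when $\delta=0$.

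*Local rotations.* Let $\delta>0$, so that $2+2\rho=2\beta+2\delta$. Let $J$ and $w$ be powers of two with $2\le w\le J/2$. Divide $\mathcal J$ into groups of $2w$ consecutive indices.

To group $i$ assign a $w\times w$ matrix $\Theta_i$ with entries $\pm w^{-1/2}$ and $\|\Theta_i\|\le K_0$. For a suitable absolute constant $K_0$, at least half of all sign patterns satisfy this bound (Vershynin (2018), Theorem 4.4.5). An array $\Theta=(\Theta_i)$ has $N=Jw/2$ signs, and at least $2^{N-N/w^2}\ge2^{3N/4}$ arrays are admissible. A Hamming ball of radius $N/8$ has at most $2^{0.55N}$ points. Greedy selection thus gives a set $\mathbb T$ of admissible arrays, with mutual Hamming distances at least $N/8$ and
$$\log|\mathbb T|\ge cJw.\tag{A.15}$$

Let $P_\Theta$ be the block diagonal projection whose $i$th block $P_i$ projects onto the graph $\{(x,\Theta_ix):x\in\mathbb R^w\}$. For two arrays $\Theta$ and $\Theta'$,
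$$\begin{pmatrix}-\Theta_i'&I\end{pmatrix}(P_i-P_i')\begin{pmatrix}I\\\Theta_i\end{pmatrix}=\Theta_i-\Theta_i'.$$
Hence distinct elements of $\mathbb T$ satisfy, in Frobenius norm,
$$\|P_\Theta-P_{\Theta'}\|_F^2\ge(1+K_0^2)^{-2}\,\frac4w\cdot\frac N8=c_1^2J.\tag{A.16}$$

Choose $U$ block diagonal, so that its first $w$ columns in each group span the graph. Put $h_k=J^{-\beta}h$ for these indices and $h_k=0$ otherwise. Write $G_\Theta$ and $m_\Theta$ for the resulting functions in (A.13).

Let $Z=(Z_k)_{k\in\mathcal J}$. Let $\mathcal Q$ be the space of variables $Z^\top AZ-\operatorname{tr}A$ with $A$ symmetric. Such a variable has variance $2\|A\|_F^2$. The quadratic term in the Hermite expansion of $h$ is $c_2(z^2-1)$, with $c_2=e^{-1/2}/2$. The projection of $G_\Theta$ onto $\mathcal Q$ therefore has matrix $c_2J^{-\beta}P_\Theta$, and (A.16) gives
$$\|m_\Theta-m_{\Theta'}\|_P^2\ge cJ^{1-2\beta}.\tag{A.17}$$

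The coordinates of $Y/\upsilon_J$ along $e_k'$, $k\in\mathcal J$, form the vector $B_\Theta Z+(\varepsilon_k)_{k\in\mathcal J}$, where
$$B_\Theta=U\operatorname{diag}(\sigma_k)U^\top/(\tau_J\upsilon_J).$$
Define $B_0$ by replacing each $\sigma_k$ with the first value in its group. Then $B_0$ does not depend on $U$. Within a group, the $\sigma_k$ differ by at most $CwJ^{-q-1}$. Thus
$$\|B_\Theta-B_0\|_F^2\le CJw^2J^{-2\beta-2\delta}.\tag{A.18}$$
By (A.14), the divergence from the law with $B_0$ and $G=0$ is at most
$$CJw\,\big(nwJ^{-2\beta-2\delta}+nJ^{-2\beta}/w\big).$$

Choose $J$ and $w$ with
$$Kn^{1/(2\beta+\delta)}\le J<2Kn^{1/(2\beta+\delta)},\qquad J^\delta/4<w\le J^\delta/2.$$
This is permitted because $0<\delta\le1$. The divergence is then at most $CK^{-2\beta-\delta}Jw$. For large fixed $K$, Fano's inequality with (A.15) and (A.17) gives the bound $cn^{-(2\beta-1)/(2\beta+\delta)}$. $\square$

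### A.5. Proof of Theorem 3

*Part (i).* Use the local rotations of Section A.4, with $\Theta$ uniform on $\mathbb T$. For a small constant $\epsilon$ and a large constant $K$, choose powers of two $J$ and $w$ within a factor two of
$$Kn^{(1+\mu)/(2\beta+2\delta+1)}\qquad\text{and}\qquad\epsilon J^{2\beta+2\delta}/n,$$
respectively. The restrictions on $\mu$ imply that $w$ grows like a positive power of $n$, that $w=o(J^\delta)$, and that $J=o(n)$. Moreover,
$$Jw\ge c\,\epsilon K^{2\beta+2\delta+1}n^\mu.\tag{A.19}$$

*Step 1: the information in sample covariances.* Let $S$ consist of the sample means and covariance operators. Arrange the data as columns in $\mathbb R^n$:

- $\mathbf Z$ contains the observations of $Z_k$, $k\in\mathcal J$.
- $\mathbf Y=\mathbf ZB_\Theta+\mathbf E$ contains the standardized response coordinates in $\mathcal J$.
- $\mathbf y=\mathbf g+\boldsymbol\varepsilon_1$ contains the observations of $\langle Y,e_1'\rangle-Z_1=G_\Theta+\varepsilon_1$.
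- $\Xi$ contains the observations of all remaining $Z_k$ and $\varepsilon_k$.

Every coordinate of the data is a linear combination of these columns, with coefficients free of $\Theta$. Hence $S$ is a fixed function of the inner products among these columns and the vector $\mathbf 1$.

Let $\mathcal V$ be the span of $\mathbf 1$ and the columns of $\mathbf Z$. Enlarge it by one dimension to a space $\mathcal V^*$ that depends only on $\mathbf Z$. Given $(\Theta,\mathbf Z)$, there is an orthogonal map of $\mathbb R^n$ that fixes $\mathcal V$ pointwise and sends $\mathbf g$ to a vector $\mathbf g^*\in\mathcal V^*$. Applying this map to all columns preserves $S$, and it preserves the conditional law of $(\mathbf E,\boldsymbol\varepsilon_1,\Xi)$. The joint law of $(\Theta,S)$ is therefore unchanged when $\mathbf g$ is replaced by $\mathbf g^*$.

Compare the modified data with a reference law under which, given $\mathbf Z$, we have $\mathbf Y=\mathbf ZB_0+\mathbf E$ and, independently, $\mathbf y\sim N(0,I+n\Pi_{\mathcal V^*})$. Here $\Pi_{\mathcal V^*}$ is the projection onto $\mathcal V^*$, and the law of $(\mathbf Z,\Xi)$ is left unchanged. Mutual information is at most the average divergence from any reference law. Thus
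$$I(\Theta;S)\le\frac n2\max_\Theta\|B_\Theta-B_0\|_F^2+\frac{J+2}2\log(1+n)+\frac{E\|\mathbf g\|^2}{2(n+1)}.$$
By (A.18), this is at most $C\epsilon Jw+CJ\log n$. Since $w/\log n\to\infty$, we can fix $\epsilon$, independently of $K$, so that $I(\Theta;S)\le(\log|\mathbb T|)/8$ for large $n$.

*Step 2: few rotations can be approximated.* Given $S$, write $\langle X,\hat u_k\rangle=\sum_lt_{kl}Z_l$ for a new observation $X$, and put $t_k=(t_{kl})_{l\in\mathcal J}$. By the Hermite expansion, the projection onto $\mathcal Q$ of any square integrable function of $\langle X,\hat u_k\rangle$ has a matrix proportional to $t_kt_k^\top$.

Let $\mathcal L_S$ be the span of these $D$ matrices. Taking the $e_1'$ coordinate and projecting onto $\mathcal Q$, we see that the infimum in (5.5) is at least
$$2c_2^2J^{-2\beta}\operatorname{dist}_F(P_\Theta,\mathcal L_S)^2.$$
Let $\mathbb T_S$ consist of the arrays for which this distance is at most $c_1\sqrt J/4$. By (A.16), the projections of the corresponding $P_\Theta$ onto $\mathcal L_S$ are $c_1\sqrt J/2$-separated. They lie in a ball of radius $\sqrt J$, so a volume comparison gives $|\mathbb T_S|\le(1+4/c_1)^D$.

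By (A.15) and (A.19), we can fix $K$ so that $|\mathbb T_S|\le|\mathbb T|^{1/2}$. Fano's inequality for lists yields
$$\Pr(\Theta\in\mathbb T_S)\le\frac{I(\Theta;S)+\log2}{\frac12\log|\mathbb T|}\le\frac12.$$
The expected approximation error is thus at least $cJ^{1-2\beta}$, which is (5.5).

*Part (ii).* Use (A.12) with $J=\lceil K\log n\rceil$. Choose $N$ unit vectors $u=J^{-1/2}\sum_{k\in\mathcal J}\pm e_k$, with $2^{J/8}\le N\le2^J$ and mutual squared distances at least $1/2$. Put
$$t=J^{-2\alpha-\beta-\gamma},\qquad\Lambda=J/(t\tau_J)=J^{1+3\alpha+\beta+\gamma}.$$
For each $u$, let $U$ be the rotation by angle $t$ in the plane spanned by $e_1$ and $u$. Put $\phi_k=Ue_k$ and $\psi_k=e_k'$, so that $\phi_1=e_1\cos t+u\sin t$. With $F_u=\cos(\Lambda\langle X,\phi_1\rangle)$, define
$$Y=\sum_k\sigma_k\langle X,\mathcal C_{XX}^{-1}\phi_k\rangle e_k'+\Lambda^{-s}(F_u-EF_u)e_1'+\varepsilon.$$

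Since $F_u$ is even in $X$, (3.1) holds. The linear part is additive in the $\zeta_k$, and it differs from that of (A.13) with $U=I$ only in the coordinates $\mathcal J\cup\{1\}$. On these coordinates,
$$\|U^\top\mathcal C_{XX}U-\mathcal C_{XX}\|\le2t\le2\tau_J^2,\qquad\|U^\top\mathcal C_{XX}^{-1}U-\mathcal C_{XX}^{-1}\|\le2t/\tau_J^2=2J^{-\beta-\gamma}.$$
The first bound gives (A2) for $X$. The second preserves (A4) and the Lipschitz bound for $\langle Y,v\rangle$ used in Section A.4. The nonlinear term has derivatives of orders $1,\ldots,s$ bounded by one, and (A5) follows from (5.2). All these laws thus lie in $\mathcal P_G$ for $L\ge L_0$, and they share the law of $X$.

For $u\ne u'$, with corresponding first singular functions $\phi_1$ and $\phi_1'$, both variables $\Lambda\langle X,\phi_1\pm\phi_1'\rangle$ have variance at least $cJ^2$. Hence $|EF_uF_{u'}|\le e^{-cJ^2}$, while $1/2\le EF_u^2\le1$. The Gram matrix of the $F_u$ therefore has norm at most $1+2^Je^{-cJ^2}\le2$.

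Let $V'$ be spanned by the square integrable elements of $\hat V$, the constants, and $Z_k$, $k\in\mathcal J\cup\{1\}$. Its dimension is $d\le n^\kappa+J+2$. The bound on the Gram matrix gives $\sum_u\|\Pi_{V'}F_u\|_P^2\le2d$. For large fixed $K$, it follows that
$$\frac1N\sum_u\operatorname{dist}_P(F_u,V')^2\ge\frac12-\frac{2d}N\ge\frac14.$$
The $e_1'$ coordinate of $m$ equals $\Lambda^{-s}F_u$ modulo $V'$, and the law of $\hat V$ does not depend on $u$. Averaging over $u$ gives the lower bound $\Lambda^{-2s}/4$. $\square$
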